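# The Complexity of Choosing Node-Specific Penalties for Consensus ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus ADMM can use a different penalty parameter on every worker, and many rules have been proposed for choosing these parameters. We determine how well an efficient rule can do in the worst case. For quadratic objectives with condition number $\kappa$ on $N$ workers, we give an explicit *common* penalty whose iteration count is within a factor $O(\sqrt N\kappa^{1/6})$ of that of the best node-specific penalties. The exponent $1/6$ is optimal: finding node-specific penalties within a factor $\kappa^{1/6-\varepsilon}$ of the best is NP-hard, even for least squares with all data in hand. The same barrier applies to the limiting penalties of safeguarded adaptive methods such as ACADMM.

## 1. Introduction

Distributed model fitting is often written as the consensus problem

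$$
\min_{u_i,v\in\mathbb R^d}\ \sum_{i=1}^N f_i(u_i)+g(v)\quad\text{subject to}\quad u_i=v, \tag{1}
$$

where worker $i$ holds $f_i$ and a server holds $g$. The alternating direction method of multipliers (ADMM) solves (1) using a penalty $\tau_i>0$ for each constraint (Boyd et al., 2011). Its speed depends strongly on these penalties.

Xu et al. (2017b) proposed adaptive consensus ADMM (ACADMM), which tunes each $\tau_i$ separately. They derived the best penalties for a model in which both dual Hessians are scalar on each node, and reported large gains in experiments. Their work raises two questions. How much can node-specific penalties gain over one well-chosen penalty? Can an efficient rule find nearly optimal node-specific penalties outside the scalar model?

We answer both questions for quadratic objectives. Let $K(T)$ be the number of iterations needed to halve the error with penalties $T$, and let $K^*=\min_TK(T)$. Let $\kappa$ be the ratio of the largest to the smallest local curvature.

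* **One penalty is never far behind** (Theorem 1). An explicit common penalty $\hat\tau$ satisfies, in every dimension,
$$
K(\hat\tau I)\le C\min\{N(K^*)^2,\ (N\kappa)^{1/4}(K^*)^{1/2}\}\le C\sqrt N\,\kappa^{1/6}K^*.
$$
* **No efficient rule has better exponents** (Theorem 2). If $K^*\approx\kappa^\beta$, this bound has exponent $\beta'=\min\{2\beta,\frac\beta2+\frac14\}$. For every rational $\beta\in(0,\frac12)$, finding node-specific penalties with a smaller exponent than $\beta'$ is NP-hard.

Node-specific penalties can therefore gain a factor $\kappa^{1/6-o(1)}$ over the best common penalty. Unless P = NP, however, no polynomial-time rule improves the worst-case guarantee of a common penalty by any power of $\kappa$.

The proofs separate two kinds of slow error. Errors that drift are governed by a quasiconvex function of the penalties. Errors that oscillate may or may not be damped, and damping all of them at once can encode a satisfiability problem. Averaging the iterates removes the oscillations, and this yields a tractable alternative (Theorem 3).

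## 2. Related work

If all local curvatures lie in $[\mu,L]$, the penalty $\sqrt{\mu L}$ gives $K=O(\sqrt\kappa)$ (Ghadimi et al., 2015; Nishihara et al., 2015; Giselsson & Boyd, 2017). Ghadimi et al. and Giselsson and Boyd also select diagonal scalings by semidefinite programming. Those programs minimize a condition number, which only bounds the iteration count from above. The resulting penalties can lose a factor of order $\kappa^{1/2}$ against $K^*$ (Section 6.1). Exact rates and optimal parameters are known for structured network problems (Teixeira et al., 2013; Iutzeler et al., 2016; França & Bento, 2017).

Adaptive rules include residual balancing (He et al., 2000; Song et al., 2016), spectral rules (Xu et al., 2017a,b), multi-parameter rules (Zaupa & Johansson, 2026) and online scaling (Zhang et al., 2026). We know of no earlier hardness result for ADMM penalty selection. Several control design problems are NP-hard (Blondel & Tsitsiklis, 1997), whereas optimal diagonal preconditioning of gradient descent on quadratics is quasiconvex (Boyd et al., 1994).

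We borrow several tools. The cutoff argument in Lemma 1 is a discrete form of one by Wei (2021). Lemma 3 is a resolvent version of the symmetry argument that locates the nonreal eigenvalues of ADMM; see Zhang and White (2018). Section 5 uses the two-subspace geometry of Bauschke et al. (2014) and the viewpoint of the observability test of Hautus (1969). The quadratic gap between plain and restarted iterations under an error bound appears in Applegate et al. (2023).

## 3. Consensus ADMM

With fixed penalties $\tau_1,\dots,\tau_N$, where $N\ge2$, the method is

$$
\begin{aligned}
u_i^{k+1}&=\arg\min_u\ f_i(u)+\tfrac{\tau_i}2\|v^k-u+\lambda_i^k/\tau_i\|^2,\\
v^{k+1}&=\arg\min_v\ g(v)+\sum\nolimits_i\tfrac{\tau_i}2\|v-u_i^{k+1}+\lambda_i^k/\tau_i\|^2,\\
\lambda_i^{k+1}&=\lambda_i^k+\tau_i(v^{k+1}-u_i^{k+1}).
\end{aligned} \tag{2}
$$

Except in Proposition 1, the objectives are quadratic:

$$
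f_i(u)=\tfrac12u^\top A_iu-b_i^\top u,\quad A_i\succ0,\qquad g(v)=\tfrac12v^\top Gv,\quad G\succeq0 .
$$

Let $\mu$ and $L$ be the smallest and largest eigenvalues among the $A_i$, and let $\kappa=L/\mu$. In complexity statements the data are rational, and *size* means encoding length.

We assume $\sum_i\lambda_i^0=-Gv^0$. This holds for the zero initialization and after any step of (2). Define the error $z^k\in\mathbb R^{Nd}$ by

$$
z_i^k=\sqrt{\tau_i}\,(v^k-v^*)-(\lambda_i^k-\lambda_i^*)/\sqrt{\tau_i}.
$$

When $g=0$, $\|z^k\|$ is the error norm used by Xu et al. (2017b).

The **halving time** $K(T)$ is the least $k$ such that $\|z^k\|\le\frac12\|z^0\|$ for every start. We set $K^*=\min_TK(T)$. Lemma 1(c) relates $K$ to the asymptotic convergence rate, which does not depend on a choice of norm.

## 4. Convergence analysis

### 4.1 The iteration matrix

Let $T=\operatorname{diag}(\tau_iI_d)$, $A=\operatorname{diag}(A_i)$, $\sigma=\sum_i\tau_i$ and $\mathbf 1=(I_d;\dots;I_d)$. Define

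$$
E=A(A+T)^{-1},\quad P=T^{1/2}\mathbf 1(\sigma I+G)^{-1}\mathbf 1^\top T^{1/2},\quad R=I-2E,\quad S=2P-I .
$$

These matrices are symmetric, with $\|R\|<1$ and $\|S\|\le1$.

Shift the solution to zero. Then (2) gives $T^{1/2}\mathbf 1v^k=Pz^k$ and $T^{1/2}u^{k+1}=(I-E)Sz^k$. It also gives $z^{k+1}=T^{1/2}u^{k+1}+(I-P)z^k$. Hence

$$
z^{k+1}=M^\top z^k,\qquad M=P-SE=\tfrac12(I+SR),
$$

and $K(T)=\min\{k:\|M^k\|\le\frac12\}$.

### 4.2 Preliminaries

**Notation.** Vectors may be complex, and $C$ denotes an absolute constant. Let $\rho$ be the spectral radius of $M$, and put

$$
Q(T)=\|(I-M)^{-1}\|,\qquad \Psi(T)=\max_{|\zeta|=1}\|(\zeta I-M)^{-1}\| .
$$

Since $\|I-M\|\le1$, we have $Q\ge1$. Define

$$
H=G+\sum\nolimits_iA_i,\qquad \Lambda=A-A\mathbf 1H^{-1}\mathbf 1^\top A .
$$

The matrix $\Lambda$ is positive semidefinite and nonzero, because

$$
r^\top\Lambda r=\min_v\Big[v^\top Gv+\sum\nolimits_i(r_i+v)^\top A_i(r_i+v)\Big]. \tag{3}
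$$

Finally, let

$$
\Phi(T)=\max\Big\{1,\ \frac{\sigma}{\lambda_{\min}(H)},\ \|T^{-1/2}\Lambda T^{-1/2}\|,\ \sqrt\sigma\,\|T^{-1/2}A\mathbf 1H^{-1}\|\Big\}. \tag{4}
$$

**Energy inequality.** The parallelogram law and $\|S\|\le1$ give

$$
\|Mz\|^2+\|(I-M)z\|^2\le\|z\|^2-2z^*E(I-E)z. \tag{5}
$$

If $\|z\|=|\zeta|=1$ and $e=\|(\zeta I-M)z\|$, then $1-\|Mz\|^2\le2e$. Therefore

$$
z^*E(I-E)z\le e,\qquad |\zeta-1|\le e+\sqrt{2e}. \tag{6}
$$

Both (5) and (6) hold for $P-SE$ with any symmetric $E$ satisfying $0\preceq E\preceq I$.

**Lemmas.** Lemma 1 shows that $\Psi$ determines the halving time up to a constant. Lemma 2 computes $Q$ up to a constant. Lemma 3 shows that oscillations are damped as soon as a common penalty is near *either* end of $[\mu,L]$.

**Lemma 1.** *For every $T$:*

*(a) $Q\le\Psi\le2K$ and $K\le2\pi\Psi$.*

*(b) $K\le3Q^2$.*

*(c) $\dfrac1{1-\rho}\le\Psi\le\dfrac{4Nd}{\pi(1-\rho)}$.*

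*Proof.* (a) The Neumann series gives $\Psi\le\sum_{j\ge0}\|M^j\|\le2K$.

For the converse, take a unit vector $z$ with $\|M^{K-1}z\|>\frac12$. Let $\chi_j=\sin\frac{\pi(j+1)}{K+1}$ and $y_j=\chi_jM^jz$ for $0\le j<K$, with both zero otherwise. For $j\ge-1$,
$$y_{j+1}-My_j=(\chi_{j+1}-\chi_j)M^{j+1}z.$$
Parseval's identity now yields

$$
\tfrac14\sum\chi_j^2\le\sum\|y_j\|^2\le\Psi^2\sum(\chi_{j+1}-\chi_j)^2\le\frac{\pi^2\Psi^2}{(K+1)^2}\sum\chi_j^2 .
$$

(b) By (5), $\|M\|^2\le1-Q^{-2}$. Hence $K\le\lceil2Q^2\ln2\rceil\le3Q^2$.

(c) For the first inequality, test on an eigenvector whose eigenvalue has modulus $\rho$. The second follows from a theorem of Davies and Simon (2006): an $n\times n$ matrix satisfies
$$\|(\zeta I-M)^{-1}\|\le\frac{\cot(\pi/4n)}{\operatorname{dist}(\zeta,\operatorname{spec}M)}\qquad\text{whenever }|\zeta|\ge\|M\|. \qquad\square$$

**Lemma 2.** *For every $T$, $\Phi/3\le Q\le5\Phi$. In particular, $\Phi(T)\le6K(T)$.*

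*Proof.* We solve $(I-M)z=T^{1/2}r$. Write $z=T^{-1/2}(T+A)u$. Since $I-M=(I-E)-PR$, the equation says

$$
u=r+\mathbf 1v,\qquad v=(\sigma I+G)^{-1}\mathbf 1^\top(T-A)u .
$$

Thus $Hv=\mathbf 1^\top(T-A)r$. Substituting back gives

$$
(I-M)^{-1}=I+X_1+X_2+Z-Z^\top,
$$

where

$$
X_1=T^{1/2}\mathbf 1H^{-1}\mathbf 1^\top T^{1/2},\quad X_2=T^{-1/2}\Lambda T^{-1/2},\quad Z=T^{-1/2}A\mathbf 1H^{-1}\mathbf 1^\top T^{1/2}.
$$

The last three entries of (4) are $\|X_1\|$, $\|X_2\|$ and $\|Z\|$. So $Q\le5\Phi$.

Both $X_1$ and $X_2$ are positive semidefinite. Taking symmetric and skew parts shows that $\|X_1\|$, $\|X_2\|$ and $\|Z-Z^\top\|$ are at most $Q$. Direct multiplication gives $Z^2=Z-X_2X_1$. Hence

$$
\|Z\|^2=\|ZZ^\top\|\le\|Z^2\|+Q\|Z\|\le Q^2+2Q\|Z\|,
$$

which implies $\|Z\|\le3Q$. $\square$

**Lemma 3.** *For a common penalty $T=\tau I$,*

$$
\Psi\le\max\big\{10Q,\ 3+3\min\{\tau/\mu,\ L/\tau\}\big\}.
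$$

*Proof.* Let $\|z\|=|\zeta|=1$, and suppose $e=\|(\zeta I-M)z\|\le1/(10Q)$. The definition of $Q$ gives $|\zeta-1|\ge0.9/Q$, and (6) gives $|\zeta-1|\le1$. Thus $|\operatorname{Im}\zeta|\ge0.45/Q$.

We have $\|SRz-(2\zeta-1)z\|=2e$. The numbers $(Rz)^*S(Rz)$ and $z^*Rz$ are real. Pairing with $Rz$ and taking imaginary parts therefore gives $|\operatorname{Im}\zeta|\,|z^*Rz|\le e$. It follows that $|z^*Rz|\le\frac14$, so both $z^*Ez$ and $z^*(I-E)z$ are at least $\frac38$.

Since $E\succeq\frac\mu{\mu+\tau}I$ and $I-E\succeq\frac\tau{L+\tau}I$, inequality (6) gives

$$
e\ge z^*E(I-E)z\ge\frac38\max\Big\{\frac\mu{\mu+\tau},\ \frac\tau{L+\tau}\Big\}.\qquad\square
$$

### 4.3 Convergence with a common penalty

We first minimize $\Phi$ over common penalties. If the minimum is large, we then move away from the minimizer to gain damping. Set

$$
\tau^\sharp=\sqrt{\|\Lambda\|\lambda_{\min}(H)/N},\qquad \varphi=\Phi(\tau^\sharp I),\qquad s=(6\sqrt\kappa/\varphi)^{1/2},
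$$

and choose

$$
\hat\tau=\begin{cases}\tau^\sharp&\text{if }\varphi\le\kappa^{1/6},\\ \tau^\sharp/s&\text{if }\varphi>\kappa^{1/6}\text{ and }\tau^\sharp\le\sqrt{\mu L},\\ s\,\tau^\sharp&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *For every quadratic instance,*

$$
K(\hat\tau I)\le C\min\{N(K^*)^2,\ (N\kappa)^{1/4}(K^*)^{1/2}\}\le C\sqrt N\,\kappa^{1/6}K^*. \tag{7}
$$

*A common penalty with this guarantee can be computed in polynomial time.*

*Proof.* For a common penalty, (4) becomes

$$
\Phi(\tau I)=\max\{1,\ N\tau/\lambda_{\min}(H),\ \|\Lambda\|/\tau,\ \sqrt N\|A\mathbf 1H^{-1}\|\},
$$

and $\tau^\sharp$ minimizes this expression. Every $T$ satisfies $T\preceq\sigma I$. Consequently,
$$\|\Lambda\|\le\sigma\Phi(T)\le\lambda_{\min}(H)\Phi(T)^2,\qquad \|A\mathbf 1H^{-1}\|\le\Phi(T).$$
Together with Lemma 2, these give

$$
\varphi\le\sqrt N\inf_T\Phi(T)\le6\sqrt NK^*. \tag{8}
$$

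At $\tau=\sqrt{\mu L}$ we have $\|R\|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, so $Q\le2\sqrt\kappa$ there. Hence $\varphi\le6\sqrt\kappa$ and $s\ge1$.

If $\varphi\le\kappa^{1/6}$, Lemmas 1(b) and 2 give $K(\hat\tau I)\le75\varphi^2$. Otherwise,
$$\Phi(\hat\tau I)\le s\varphi,\qquad \min\{\hat\tau/\mu,L/\hat\tau\}\le\sqrt\kappa/s,$$
and Lemmas 1–3 give $K(\hat\tau I)\le C(\varphi\sqrt\kappa)^{1/2}$.

The condition $\varphi\le\kappa^{1/6}$ is equivalent to $\varphi^2\le(\varphi\sqrt\kappa)^{1/2}$. So in both cases we obtain the smaller expression, and (8) proves the first inequality in (7). The second follows from $\min\{x,y\}\le x^{1/3}y^{2/3}$.

Approximating the eigenvalues and roots above within constant factors changes only $C$. This can be done in polynomial time. $\square$

The bound $N(K^*)^2$ extends to all closed proper convex objectives with a primal-dual solution. We state it for the Douglas–Rachford form of (2) (Eckstein & Bertsekas, 1992). Write $z_i=\sqrt{\tau_i}u_i+y_i/\sqrt{\tau_i}$ with $y_i\in\partial f_i(u_i)$, and set

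$$
v=\operatorname{prox}_{g/\sigma}\Big(\tfrac1\sigma\sum\nolimits_i(\tau_iu_i-y_i)\Big),\qquad \mathcal M_T(z)_i=z_i-\sqrt{\tau_i}(u_i-v).
$$

This map is firmly nonexpansive. Its fixed points are the vectors $(\sqrt{\tau_i}v^*+y_i^*/\sqrt{\tau_i})_i$ given by primal-dual solutions. Let $K(T)$ be the least number of steps that halves the distance to the fixed-point set from every start. For quadratics this is the earlier definition.

**Proposition 1.** *If $K(T)<\infty$, then $\tau=\sigma/\sqrt N$ satisfies $K(\tau I)\le600\,N\,K(T)^2$.*

*Proof.* Write $K=K(T)$. Step lengths of $\mathcal M_T$ do not increase, so every $z'$ satisfies
$$\operatorname{dist}(z',\operatorname{Fix}\mathcal M_T)\le2K\|z'-\mathcal M_Tz'\|.$$

Take any $z$, and let $u_i,y_i,v$ come from evaluating $\mathcal M_{\tau I}(z)$. Put $r_i=u_i-v$ and $e^2=\tau\sum_i\|r_i\|^2$. Then $\tau\sum_ir_i-\sum_iy_i\in\partial g(v)$.

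Now evaluate $\mathcal M_T$ at $z_i'=\sqrt{\tau_i}u_i+y_i/\sqrt{\tau_i}$. By nonexpansiveness of the proximal map, its server point $v'$ satisfies
$$\sigma\|v'-v\|\le\Big\|\sum\nolimits_i\tau_ir_i-\tau\sum\nolimits_ir_i\Big\|.$$
Since $\sigma/\tau=N\tau/\sigma=\sqrt N$, Cauchy–Schwarz gives $\|z'-\mathcal M_Tz'\|\le3N^{1/4}e$. By monotonicity of $\partial f_i$, some solution therefore satisfies

$$
\sum\nolimits_i\big(\tau_i\|u_i-v^*\|^2+\|y_i-y_i^*\|^2/\tau_i\big)\le b^2,\qquad b=6KN^{1/4}e .
$$

It follows that $\sqrt\sigma\|v-v^*\|\le b+N^{1/4}e$, and

$$
\operatorname{dist}(z,\operatorname{Fix}\mathcal M_{\tau I})\le\sqrt{N\tau}\|v-v^*\|+e+N^{1/4}b\le14\sqrt NKe .
$$

Each step of $\mathcal M_{\tau I}$ reduces the squared distance by at least $e^2$. The argument of Lemma 1(b) finishes the proof. $\square$

## 5. Hardness of node-specific penalty selection

We reduce from 3-SAT. Fix a formula with $n$ variables and $h\ge1$ clauses, each on three distinct variables. The instance has one worker for each literal $\ell$, and one further worker, numbered $0$. Thus $N=2n+1$. Writing $\bar\ell$ for the negation of $\ell$, we read $\ell$ as true when $\tau_\ell<\tau_{\bar\ell}$.

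The instance behaves like two families of slow oscillators, with coordinates $\xi$ and $\eta$. Only $\eta$ is damped. The penalties determine a matrix coupling $\xi$ to $\eta$, and an unsatisfied clause gives this matrix an approximate null vector.

### 5.1 Encoding a formula

Fix a rational $a>1$ and a small $\theta>0$. Let $m=\lceil14\ln(1/\theta)\rceil$, so that $(3/4)^m\le\theta^4$.

**The coupling matrix.** For each clause $\Gamma$, the vector $\xi$ has a root coordinate $\xi_\Gamma$ and three arms $\xi_{\Gamma,\ell,j}$, where $\ell\in\Gamma$ and $1\le j<m$. We use the conventions $\xi_{\Gamma,\ell,0}=\xi_\Gamma$ and $\xi_{\Gamma,\ell,m}=0$. For positive weights $c=(c_\ell)$, define

$$
(D(c)\xi)_{\Gamma,\ell,j}=2c_{\bar\ell}\,\xi_{\Gamma,\ell,j}-c_\ell\,\xi_{\Gamma,\ell,j-1},\qquad1\le j\le m .
$$

Then $D(c)=\sum_\ell c_\ell D_\ell$ for matrices $D_\ell$ with entries in $\{-1,0,2\}$.

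**Lemma 4.**

*(a) If every clause contains a literal with $c_\ell\ge2c_{\bar\ell}$, then $\|\xi\|_\infty\le\|D(c)\xi\|_1/\min_\ell c_\ell$ for all $\xi$.*

*(b) If all three literals of some clause satisfy $c_\ell\le\frac32c_{\bar\ell}$, then some real unit vector satisfies $\|D(c)\xi\|\le4\theta^4\max_\ell c_\ell$.*

*Proof.* (a) On arms with $c_\ell\ge2c_{\bar\ell}$, substitute backward from $\xi_{\Gamma,\ell,m}=0$. This bounds those arms and the root. On the other arms, substitute forward from the root. Each step increases the modulus by at most the modulus of one entry of $D(c)\xi$, divided by $\min_\ell c_\ell$. No entry is used twice on the way to a given coordinate.

(b) On that clause, set $\xi_{\Gamma,\ell,j}=(c_\ell/(2c_{\bar\ell}))^j$ for $0\le j<m$. Set all other coordinates to zero. Only the three rows with $j=m$ are nonzero, and each has modulus at most $2c_{\bar\ell}(3/4)^m$. Since $\|\xi\|\ge1$, normalizing proves the claim. $\square$

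**The objectives.** Let $x=(\xi,\eta)$, where $\eta\in\mathbb R^{3hm}$. Define the invertible maps $B_\ell x=(\xi+D_\ell^\top\eta,\ \eta)$. They satisfy

$$
\sum\nolimits_\ell c_\ell B_\ell^\top B_\ell\,(\xi,0)=\Big(\big(\sum\nolimits_\ell c_\ell\big)\xi,\ D(c)\xi\Big). \tag{9}
$$

The unknown is $(x,y,\omega_1,\omega_2)$. Here $y=(y_\ell)$ has one block of the size of $x$ for each literal, and $\omega_1,\omega_2$ are scalars. The total dimension is $d=(2n+1)h(6m-2)+2$.

Put $F(x,y)=\theta x-\sum_\ell B_\ell^\top y_\ell$. Take $g=0$ and

$$
\begin{aligned}
2f_\ell&=\theta^{-a}\|y_\ell\|^2+\theta\|\eta\|^2+\psi,\qquad 2f_0=\theta^{-a}\|F(x,y)\|^2+\psi,\\
\psi&=\theta^a(\|x\|^2+\|y\|^2)+\theta\omega_1^2+\theta^{-1}\omega_2^2 .
\end{aligned} \tag{10}
$$

These are least-squares objectives. Arbitrary linear terms may be added, since they do not affect $M$.

**Conventions.** From here through Section 5.3, $O(\cdot)$ and $\gtrsim$ hide factors bounded by a fixed power of $d$. We assume $\theta\le d^{-C_a}$ for a sufficiently large constant $C_a$. With these conventions, $B_\ell$, $B_\ell^{-1}$, $F$ and $(FF^\top)^{-1}$ are all $O(1)$, and

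$$
\theta^{-2a}\le\kappa=O(\theta^{-2a}). \tag{11}
$$

Let $w_i=\tau_i/\sigma$, and define the isometry $Vv=(\sqrt{w_i}\,v)_i$. Since $g=0$, we have $P=VV^\top$ and $S^2=I$. Let

$$
s=\max_i\max\{\tau_i,1/\tau_i\}.
$$

The matrix $M$ is a direct sum of a block for $\omega_1$, a block for $\omega_2$, and a *main block* for $(x,y)$. On the main block, let $\Pi_\ell$ and $\Pi_\eta$ project onto the coordinates $y_\ell$ and $\eta$. Let $\Pi_0=F^\top(FF^\top)^{-1}F$ and $\Pi=\operatorname{diag}(\Pi_i)$. Let $\Delta$ be block diagonal, with block $\frac\theta{\theta+\tau_\ell}\Pi_\eta$ at worker $\ell$ and zero at worker $0$. Comparing eigenvalues in (10) gives $E=\Pi+\Delta+O(s\theta^a)$, so

$$
M=\widetilde M+O(s\theta^a),\qquad \widetilde M=P-S(\Pi+\Delta). \tag{12}
$$

### 5.2 A satisfying assignment gives fast convergence

**Proposition 2.** *Given a satisfying assignment, set $\tau_\ell=1$ for true literals and $\tau_i=7$ for all other workers. Then $K(T)=O(1/\theta)$. This remains true if each penalty is changed by a factor in $[\frac34,\frac43]$.*

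*Proof.* By Lemma 1, it suffices to bound $\Psi$. On the two $\omega$-blocks, $1-\|R\|\gtrsim\theta$, which gives the required bound.

On the main block, take $\|z\|=|\zeta|=1$ and write

$$
\|(\zeta I-\widetilde M)z\|=\theta\delta^2,\qquad\delta\ge0.
$$

We show that $\delta\gtrsim1$. This suffices by (12), because $s\le10$ and $a>1$. We may assume $\delta\le1$.

Put $\vartheta=\zeta-1$. Applying (6) to $\widetilde M$ gives

$$
\Pi_\eta z_\ell=O(\delta),\qquad |\vartheta|^2=O(\theta\delta). \tag{13}
$$

In particular, $\Delta z=O(\theta\delta)$. Let $v=V^\top z=(x,y)$, with $x=(\xi,\eta)$. Multiplying the residual by $S$ yields

$$
(\Pi-\zeta I)z+(2\zeta-1)Vv=O(\theta\delta).
$$

Apply $I-\Pi$, $\Pi$ and $V^\top$ in turn. Using $|2\zeta-1|\ge1$ and $\vartheta/(2\zeta-1)=\vartheta+O(|\vartheta|^2)$, we get

$$
\zeta(I-\Pi)z=(2\zeta-1)(I-\Pi)Vv+O(\theta\delta), \tag{14}
$$

$$
\Pi Vv=\vartheta\Pi z+O(\theta\delta),\qquad V^\top\Pi z=-\vartheta v+O(\theta\delta). \tag{15}
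$$

The $\eta$-coordinates of (14) at a literal worker, together with (13), give $\eta=O(\delta)$.

Write $\sqrt{w_0}\,\Pi_0z_0=F^\top p$, and let $q_\ell$ be the $y_\ell$-block of $\sqrt{w_\ell}\,z_\ell$. The vectors $p,q_\ell$ and the numbers $1/w_i$ are $O(1)$. The first equation in (15) gives

$$
y_\ell=\vartheta q_\ell/w_\ell+O(\theta\delta),\qquad Fv=\vartheta FF^\top p/w_0+O(\theta\delta).
$$

By (13), $\vartheta y_\ell=O(\theta\delta)$. The second equation in (15) therefore gives

$$
\theta p=-\vartheta x+O(\theta\delta),\qquad q_\ell=B_\ell p+O(\theta\delta).
$$

Substitute these relations into $\theta x=Fv+\sum_\ell B_\ell^\top y_\ell$. With $\nu=\vartheta/\theta$, we obtain

$$
p=-\nu x+O(\delta),\qquad x=\nu\,\mathcal Cp+O(\delta), \tag{16}
$$

where

$$
\mathcal C=\frac{\theta^2}{w_0}I+\sum_\ell c_\ell B_\ell^\top B_\ell,\qquad c_\ell=\frac1{w_\ell}+\frac1{w_0}.
$$

Both $\mathcal C$ and $\mathcal C^{-1}$ are $O(1)$. Every true literal has $c_\ell/c_{\bar\ell}\ge4(3/4)^2>2$, so Lemma 4(a) applies.

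The formulas for $q_\ell$ and $y_\ell$, together with (14), show that

$$
1=\|z\|=O(\|x\|+\|p\|+\delta). \tag{17}
$$

Thus either $\delta\gtrsim1$, and we are done, or $\|x\|+\|p\|\gtrsim1$. In the second case, (16) gives $|\nu|(\|x\|+\|p\|)=O(1)$, so $\nu=O(1)$. Eliminating $p$ gives

$$
x=-\nu^2\mathcal Cx+O(\delta). \tag{18}
$$

By (9) and $\eta=O(\delta)$, the $\eta$-rows of (18) say $\nu^2D(c)\xi=O(\delta)$. Lemma 4(a) gives $\nu^2\xi=O(\delta)$, and hence $\nu^2x=O(\delta)$. Now (18) gives $x=O(\delta)$, and (16) gives $p=O(\delta)$. By (17), $\delta\gtrsim1$. $\square$

### 5.3 Fast convergence reveals a satisfying assignment

**Proposition 3.** *Let $T$ be any positive penalties. Suppose all three literals of some clause satisfy $\tau_{\bar\ell}\le\frac43\tau_\ell$. Then*

$$
K(T)\gtrsim\min\{\theta^{-2},\ \theta^{-(1+a)/2}\}.
$$

*Proof.* **Extreme penalties are slow.** The coordinate $\omega_1$ gives $\lambda_{\min}(H)\le N\theta$. The diagonal entries of $\Lambda$ for $\omega_2$ equal $(1-1/N)/\theta$. By (4) and Lemma 2,

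$$
K(T)\ge\frac{s}{6N\theta}. \tag{19}
$$

We may therefore assume $s\le1/\theta$. Then $w_i\ge\theta^2/N$ for all $i$.

**An approximate eigenvector of $W=V^\top\Pi V$.** Choose $t\in(0,\min_iw_i)$ such that

$$
\theta^2\Big(\frac1t-\frac1{w_0}\Big)=\sum_\ell c_\ell,\qquad c_\ell=\frac1{w_\ell-t}+\frac1{w_0}. \tag{20}
$$

Such a $t$ exists by continuity. The left side tends to infinity at $0$. At the other endpoint, either the left side vanishes or the right side diverges.

Equation (20) gives $tc_\ell\le\theta^2$, and hence $t\le\theta^2w_\ell$. It then gives $1/t=O(\theta^{-4})$. For the literals of the given clause,

$$
c_\ell\le\frac{4/3}{1-\theta^2}\,c_{\bar\ell}\le\frac32c_{\bar\ell}.
$$

Take $\xi$ from Lemma 4(b), and set

$$
x=(\xi,0),\qquad p=\frac t\theta x,\qquad y_\ell=\frac{B_\ell p}{w_\ell-t},\qquad v=(x,y).
$$

By (9) and (20),

$$
Fv-\frac{FF^\top p}{w_0}=-\frac t\theta\,(0,D(c)\xi)=O(\theta^5).
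$$

Thus $w_0\Pi_0v=F^\top p+O(\theta^5)$. The vector $F^\top p+\sum_\ell w_\ell\Pi_\ell v$ has $x$-block $\theta p=tx$. Its $y_\ell$-block is $w_\ell y_\ell-B_\ell p=ty_\ell$. Therefore

$$
Wv=tv+O(\theta^5).
$$

**An almost undamped oscillation.** Let $\alpha=-1+\mathrm i\sqrt{1/t-1}$, which is a root of $t\alpha^2+2t\alpha+1=0$. Put

$$
z=Vv+\alpha\Pi Vv,\qquad \zeta_0=1+1/\alpha .
$$

Direct expansion gives

$$
(P-S\Pi)z=\zeta_0z-(2+\alpha)V(Wv-tv),\qquad |\zeta_0|^2=1-t. \tag{21}
$$

Since $|\alpha|=t^{-1/2}=O(\theta^{-2})$, the error term is $O(\theta^3)$. Since $\|v\|\ge1$, we also have

$$
\|z\|^2\ge\|(I-\Pi)Vv\|^2=\|v\|^2-v^\top Wv\ge\tfrac12 .
$$

At every literal worker, the $\eta$-coordinates of $z$ vanish. Hence $\Delta z=0$. Use (12), (21) and $t\le\theta^2$ at the point $\zeta=\zeta_0/|\zeta_0|$ to obtain

$$
1/\Psi(T)=O(\theta^2+s\theta^a).
$$

Combining this with Lemma 1 and (19) gives

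$$
K(T)\gtrsim\max\Big\{\frac s\theta,\ \min\Big\{\theta^{-2},\frac{\theta^{-a}}s\Big\}\Big\}\ge\min\{\theta^{-2},\theta^{-(1+a)/2}\}.\qquad\square
$$

### 5.4 The approximation threshold

**Theorem 2.** *Fix a rational $\beta\in(0,\frac12)$. Let $\beta'=\min\{2\beta,\frac\beta2+\frac14\}$ and $0<\varepsilon<(\beta'-\beta)/2$.*

*(a) It is NP-hard to distinguish instances with $K^*\le\kappa^{\beta+\varepsilon}$ from instances with $K^*\ge\kappa^{\beta'-\varepsilon}$.*

*(b) Given that $K^*\le\kappa^{\beta+\varepsilon}$, it is NP-hard to find penalties with $K(T)<\kappa^{\beta'-\varepsilon}$.*

*(c) There are instances with arbitrarily large $\kappa$ on which $K^*\le\kappa^{\beta+\varepsilon}$, while every common penalty has $K(\tau I)\ge\kappa^{\beta'-\varepsilon}$.*

*These statements hold for least-squares instances with $g=0$ whose size is at most $\kappa^\varepsilon$ and whose condition number is polynomial in their size. They also hold with $K$ replaced by $1/(1-\rho)$.*

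*In particular, unless $\mathrm P=\mathrm{NP}$, for no constants $c,\varepsilon_0>0$ can a polynomial-time algorithm guarantee*

$$
K(T)\le\mathrm{size}^c\,\kappa^{1/6-\varepsilon_0}K^*\qquad\text{or}\qquad K(T)\le\mathrm{size}^c\,(K^*)^{2-\varepsilon_0}. \tag{22}
$$

*Proof.* Use (10) with $a=1/(2\beta)$. Choose $\theta$ of order $(nh)^{-b}$, where $b$ is a large constant. Take it to be a power of two for which $\theta^{1/2}$ and $\theta^{a/2}$ are rational.

The dimension, the size and the construction time are bounded by a fixed polynomial in $nh\log(1/\theta)$. By increasing $b$, we can make any fixed power of these quantities smaller than any prescribed positive power of $1/\theta$. This verifies the standing assumption on $\theta$. By (11), it also gives the claims about size and condition number.

If the formula is satisfiable, Proposition 2 and (11) give $K^*\le\kappa^{\beta+\varepsilon}$. Conversely, suppose $K(T)<\kappa^{\beta'-\varepsilon}$. Proposition 3 and (11) then imply that

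$$
\text{every clause contains a literal with }\tau_{\bar\ell}>\tfrac43\tau_\ell . \tag{23}
$$

Comparing the two penalties of each variable therefore produces a satisfying assignment. This proves (a) and (b). A common penalty never satisfies (23), which proves (c). By Lemma 1, passing to $1/(1-\rho)$ costs only another power of $d$.

For (22), take $\beta=\frac16$, so that $\beta'=\frac13$. Choose $\varepsilon$ small in terms of $c$ and $\varepsilon_0$. Either guarantee would then solve the search problem in (b). $\square$

Tuning a relaxation parameter does not avoid the lower bound. Relaxation replaces $M$ by $I+\gamma(M-I)$, with $0<\gamma\le2$. This reduces $Q$ by a factor of at most two, and $|1+\gamma(\zeta_0-1)|^2\ge1-t$. The proof of Proposition 3 therefore still applies.

### 5.5 Safeguarded adaptive rules

ACADMM guarantees convergence by restricting each penalty update to

$$
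(1+C_{\rm cg}/k^2)^{-1}\le\tau_i^{k+1}/\tau_i^k\le1+C_{\rm cg}/k^2. \tag{24}
$$

Under (24), the penalties converge to a positive limit $T^\infty$.

**Corollary 1.** *Consider any rule that computes $T^k$ in time polynomial in $k$ and the size of the instance, and that satisfies (24) with polynomially bounded $C_{\rm cg}$. Unless $\mathrm P=\mathrm{NP}$, its limit $T^\infty$ cannot satisfy either bound in (22) on all instances. This holds even if the rule reads the data of every worker.*

*Proof.* On the satisfiable instances used for (22), such a limit would satisfy (23). Run the rule until $k_0=\lceil10C_{\rm cg}\rceil+1$. All later updates together change each penalty by a factor of at most $\exp(1/10)$. They change each ratio of penalties by at most $\exp(1/5)<4/3$. Comparing the penalties in $T^{k_0}$ thus gives a satisfying assignment in polynomial time. $\square$

## 6. Examples & Applications

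### 6.1 Two small examples

**Condition-number tuning can lose a factor $\sqrt\kappa$.** Take $g=0$, $A_1=\operatorname{diag}(L,\mu,\mu)$ and $A_2=\operatorname{diag}(\mu,L,\mu)$. Minimizing the contraction bound $\|R\|$ gives $\tau_1=\tau_2=\sqrt{\mu L}$. For this choice $\Phi\ge\sqrt\kappa$, so $K\ge\sqrt\kappa/6$. On the other hand, (3) and (4) give $\Phi(\mu I)\le2$, so $K^*\le300$.

**The bound (7) is attained up to a constant in dimension two.** Let $N\ge3$, $g=0$ and $A_i=\operatorname{diag}(a_i,a_i')$, where

$$
a_1=a_2=N^{1/2},\quad a_i=N^{-1/2}\ (i\ge3),\qquad a_1'=N^{3/2},\quad a_i'=N^{-3/2}\ (i\ge2).
$$

Then $\kappa=N^3$. With $\tau_i=a_i$, the first coordinate has $M=I/2$. On the second coordinate, (3) and (4) give $\Phi\le2$. Hence $K^*\le300$.

Now take a common penalty $\tau$, and let $s=\max\{\tau,1/\tau\}$. The first coordinate gives $\Phi\ge s\sqrt N/3$. On the second, $E$ is within $sN^{-3/2}$ of the projection onto worker $1$. Formula (21) with $t=1/N$ gives
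$$1/\Psi\le1/N+sN^{-3/2}.$$
Considering the cases $s\ge\sqrt N$ and $s<\sqrt N$, we obtain

$$
K(\tau I)\ge N/18=\sqrt N\kappa^{1/6}/18 .
$$

### 6.2 A tractable alternative

Near-optimal penalties for (2) are hard to find. Their iteration count can still be matched if we allow restarts from the average iterate.

**Theorem 3.** *One can compute in polynomial time penalties $T^\flat$ with $\Phi(T^\flat)\le2\inf_T\Phi(T)$. They satisfy $K(T^\flat)\le C(K^*)^2$. Moreover, averaging the first $k=\lceil20\Phi(T^\flat)\rceil$ pairs $(v^j,\lambda^j)$ halves the error, and $k\le240K^*$.*

*Proof.* For fixed $\varphi\ge1$, the condition $\Phi(T)\le\varphi$ is equivalent to

$$
\sigma I\preceq\varphi H,\qquad\Lambda\preceq\varphi T,\qquad\sigma A\mathbf 1H^{-2}\mathbf 1^\top A\preceq\varphi^2T .
$$

These are linear matrix inequalities in $(\tau_i)$. It suffices to search over $\varphi\le12\sqrt\kappa$. By (3), feasible penalties lie in $[\mu/(2\varphi),\ \varphi\lambda_{\min}(H)]$. Changing each penalty by a factor in $[1/c,c]$ increases $\Phi$ by a factor of at most $c$. So any level a constant factor above the optimum contains a ball whose radius has polynomial encoding length. Bisection and the ellipsoid method therefore find $T^\flat$ in polynomial time.

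Lemma 2 gives $\Phi(T^\flat)\le12K^*$, and Lemma 1(b) then bounds $K(T^\flat)$. Finally,

$$
\Big\|\frac1k\sum_{j<k}M^j\Big\|=\frac1k\|(I-M^k)(I-M)^{-1}\|\le\frac{10\Phi(T^\flat)}k\le\frac12 .
$$

Averaging preserves the relation $\sum_i\lambda_i=-Gv$, so the procedure can be repeated. $\square$

## 7. Conclusion

For quadratic consensus problems, the best node-specific penalties can be approximated within $O(\sqrt N\kappa^{1/6})$ by a single common penalty. Improving the exponent of $\kappa$ is NP-hard, and safeguarded adaptation does not avoid this barrier in its limiting penalties. These worst-case results are consistent with the gains of ACADMM on typical data. They rule out a general near-optimality guarantee for its penalties unless P = NP, while Theorem 3 shows that such a guarantee is possible with centrally computed penalties and averaging.

The reduction uses the fact that one penalty is shared by all coordinates of a worker. The complexity of choosing a separate penalty for every scalar constraint remains open.
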